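\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{braket}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\res}{res}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{\LARGE \bf A Square-Root Law for Certifying the Robustness\\ of Maximal Quantum Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuity bounds for maximal quantum leakage are governed by the most fragile encodings. We ask how well the robustness of one given encoding can be certified. Suppose that each state of a finite-dimensional encoding may be perturbed, within the same Hilbert space, by at most $1/2$ in trace distance or in the fidelity-based distance $\sqrt{1-F}$. For a given such tolerance, let $\omega$ be the length, in bits, of the interval of possible leakages. We give a certificate, computable in time polynomial in the size of the density matrices, that encloses this interval in one of length at most $\omega+10\sqrt{\omega}$, whatever the dimension and the alphabet. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time certificate achieves $o(\sqrt{\omega})$ as $\omega\to0$, for either distance. For commuting states and trace distance, our certificate achieves $2\omega$. It is also NP-hard to tell encodings that nearly attain the known trace-distance bound from encodings for which it is loose by any prescribed constant factor.
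\end{abstract}

\section{Introduction}

Maximal leakage measures how much an observation can help an adversary to guess any feature of a secret~\cite{issa}. For a secret encoded in quantum states, the corresponding quantity is the maximal quantum leakage $\mathcal{Q}$~\cite{farokhi}. When the states are known exactly, it can be computed by semidefinite programming~\cite{xiao}.

A real device prepares its states only to within a tolerance. Zhao, Xiao, and Farokhi~\cite{zhao} showed that errors of trace distance $\delta$, or of infidelity $\delta^2$, change $2^{\mathcal{Q}}$ by at most $\delta\min\{|\mathcal{X}|,d\}$, where $\mathcal{X}$ is the alphabet and $d$ the dimension. One of their examples attains the trace-distance bound, while their sampled encodings stay well below the fidelity bound. A designer, however, has one particular encoding. If that encoding is robust, can the designer efficiently prove that it is?

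The closest other work concerns preparation devices with bounded distrust~\cite{tavakoli}, where the target states are pure and the actual states may occupy additional dimensions. Pauwels, Pironio, and Tavakoli~\cite{pauwels} bound the perturbed guessing probability by a function of the ideal one, and semidefinite relaxations are developed in~\cite{tavakoli,dalessandro}. To our knowledge, no earlier efficient bound is guaranteed to be small, uniformly in the dimension, whenever the true variation is small.

In this paper, we answer the question up to constant factors for trace distance and fidelity: a small variation $\omega$ can always be certified to be $O(\sqrt\omega)$, and doing better is NP-hard. The certificate is never worse than the bound of~\cite{zhao}. For trace distance, we also show that the square-root loss disappears when the ideal states commute.

Our relaxation is an operator version of the configuration linear program for combinatorial auctions~\cite{dobzinski} and is related to the meta-converse of channel coding. The rounding arguments in~\cite{dobzinski,barman,fawzi,oufkir} lose a constant or dimension-dependent factor, whereas we need a factor that tends to one with $\omega$. The hardness proof starts from Label Cover, as do the reductions for geometric and operator problems in~\cite{grsw,briet}.

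Section~\ref{sec:prem} sets up the problem. Section~\ref{sec:main} defines the certificate, bounds its error, and proves the matching hardness result. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}
\label{sec:prem}

\subsection{Notation and Distance Measures}

An encoding is a family $\rho=(\rho_x)_{x\in\mathcal{X}}$ of density operators on $\mathbb{C}^d$. We assume $n:=|\mathcal{X}|\ge2$ and $d\ge2$, and put $m:=\min\{n,d\}$. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. The positive part of a Hermitian operator $A$ is $A_+$. We write $[R]=\{1,\dots,R\}$ and $\log=\log_2$.

The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. By Uhlmann's theorem, it is the largest squared overlap between a fixed purification of $\rho$ in $\mathbb{C}^d\otimes\mathbb{C}^d$ and a purification of $\sigma$. It is concave in each argument and satisfies $\frac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)}$~\cite{watrous}. Operators act on the first factor of a purification.

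\subsection{Maximal Quantum Leakage}

Let $L(\rho):=2^{\mathcal{Q}_\rho}$. By~\cite{farokhi,xiao} and semidefinite duality~\cite{watrous},
\begin{align}
L(\rho)&=\max_{\{E_x\}}\sum_x\Tr(\rho_xE_x)\nonumber\\
&=\min\{\Tr Z: Z\ge\rho_x\text{ for all }x\},\label{eq:dual}
\end{align}
where the maximum is over positive operator-valued measures (POVMs). In particular, $1\le L(\rho)\le m$. Optimal solutions satisfy $(Z-\rho_x)E_x=0$, and hence $Z=\sum_x\rho_xE_x$.

\subsection{Perturbation Setting and Objective}

Fix $0<\delta\le1/2$ and one of two models. An encoding $\sigma$ on the same space $\mathbb{C}^d$ is \emph{admissible} if, for every $x$,
\begin{align*}
\text{model T:}&\quad \tfrac12\|\sigma_x-\rho_x\|_1\le\delta,\\
\text{model F:}&\quad F(\rho_x,\sigma_x)\ge1-\delta^2.
\end{align*}
Write $L=L(\rho)$, and let $L^+$ and $L^-$ be the largest and smallest values of $L(\sigma)$ over admissible $\sigma$. In both models, \cite{zhao} gives $|L^\pm-L|\le\delta m$. We study
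\[
\Omega:=L^+-L^-,\qquad \omega:=\log(L^+/L^-).
\]
The largest deviation $|\mathcal{Q}_\sigma-\mathcal{Q}_\rho|$ lies between $\omega/2$ and $\omega$. Since $L(\cdot)$ is convex, finding $L^-$ is a convex problem. The difficulty lies in $L^+$.

In model T, let $\beta=\delta$ and $g(p)=p+\delta$. In model F, let $\beta=\delta^2$ and
\[
g(p)=\sin^2\min\{\arcsin\sqrt p+\arcsin\delta,\ \pi/2\}.
\]
The latter equals $(\sqrt{p(1-\delta^2)}+\delta\sqrt{1-p})^2$ for $p\le1-\delta^2$, and equals $1$ otherwise. In both models, $g$ is concave and nondecreasing, and $g(p)\le p+\delta$. For a projector $\Pi$, put
\[
h_x(\Pi):=g(\Tr\rho_x\Pi)\ \text{ if }\Pi\ne0,\qquad h_x(0):=0.
\]

\begin{lemma}\label{lem:ball}
(a) For every state $\tau$, the state $(1-\beta)\rho_x+\beta\tau$ is admissible for $x$.
(b) Every admissible $\sigma_x$ satisfies $\Tr(\sigma_x\Pi)\le h_x(\Pi)$ for all projectors $\Pi$.
(c) For each projector $\Pi$, some admissible $\sigma_x$ satisfies
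\[
\Tr(\sigma_x\Pi)=\begin{cases}h_x(\Pi)-\delta\Tr(\rho_x\Pi)&\text{in model T},\\ h_x(\Pi)&\text{in model F}.\end{cases}
\]
\end{lemma}

\begin{proof}
Part (a) is immediate in model T and follows from concavity in model F. Part (b) is data processing under $\{\Pi,I-\Pi\}$. For (c), assume $\Pi\ne0$. In model T, use (a) with $\tau$ supported in the range of $\Pi$. In model F, let $\Tr(\rho_x\Pi)=\sin^2\theta$, where we may assume $\theta<\pi/2$. Write a purification as $u\sin\theta+u'\cos\theta$, with unit vectors satisfying $\Pi u=u$ and $\Pi u'=0$. Now replace $\theta$ by $\min\{\theta+\arcsin\delta,\pi/2\}$.
\end{proof}

\section{Main Results}
\label{sec:main}

\subsection{An Encoding-Dependent Bound}

With the maximum taken over projectors, define
\begin{align}
\varphi_x(Y)&:=\max_\Pi\,[h_x(\Pi)-\Tr(Y\Pi)],\nonumber\\
\Psi&:=\min_{Y\ge0}\Big[\Tr Y+\sum_x\varphi_x(Y)\Big].\label{eq:psi}
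\end{align}
Our certificate is the interval $[\log L^-,\log\Psi]$. Its length is $\widehat\omega:=\log(\Psi/L^-)$.

\begin{theorem}\label{tho:valid}
In both models,
\[
L^+\le\Psi\le m\,g(L/m)\le L+\delta m.
\]
For rational $\rho$ and $\delta$, the numbers $\Psi$ and $L^-$ can be computed to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$.
\end{theorem}

\begin{proof}
Let $Y$ be optimal in \eqref{eq:psi} and let $\sigma$ be admissible. Lemma~\ref{lem:ball}(b) gives $\Tr(\sigma_x-Y)_+\le\varphi_x(Y)$. Hence
\begin{equation}\label{eq:major}
\widehat Y:=Y+\sum_x(\sigma_x-Y)_+
\end{equation}
dominates every $\sigma_x$ and has trace at most $\Psi$. By \eqref{eq:dual}, $L^+\le\Psi$.

Let $\alpha p+\alpha'$ be the tangent to $g$ at $L/m$, so that $\alpha,\alpha'\ge0$, and let $Z$ be optimal in \eqref{eq:dual}. The choices $Y=\alpha Z$ and $Y=\alpha Z+\alpha'I$ give $\Psi\le\alpha L+\alpha'n$ and $\Psi\le\alpha L+\alpha'd$, respectively. The smaller of these equals $m\,g(L/m)$.

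By Berger's theorem on the $r$-numerical range~\cite{halmos}, the pairs $(\Tr\rho_x\Pi,\Tr Y\Pi)$, with $\Pi$ ranging over rank-$r$ projectors, form a convex set. We may therefore replace these projectors by their convex hull $\{0\le E\le I:\Tr E=r\}$. Thus $\varphi_x(Y)$ is found by $d$ concave maximizations. The objective in \eqref{eq:psi} is convex and Lipschitz, and we may require $\Tr Y\le2n$. Likewise, $L^-$ is the minimum of an efficiently computable convex function over the admissible set, which contains an explicit relative ball by Lemma~\ref{lem:ball}(a). The ellipsoid method~\cite{gls} applies to all these problems.
\end{proof}

In model F, the expression $n\,g(L/n)$ is the bound obtained for pure targets in~\cite[Eq.~(8)]{pauwels}. Bounds that use only $L$ and $m$ can miss robustness entirely. For example, take model T with $n=d$ even and $\delta=1/d$. Let $\rho_1$ and $\rho_2$ be maximally mixed on complementary halves of the space, and let all other states be $I/d$. Then $L=2$ and $L+\delta m=3$, whereas $Y=2I/d$ gives $\Psi\le2+2/d$.

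\subsection{Accuracy of the Bound}

We now show that $\Psi$ detects every robust encoding. The proof uses one measurement that is nearly optimal for all admissible perturbations.

\begin{lemma}\label{lem:saddle}
There is a POVM $\{\bar E_x\}$ such that
\begin{equation}\label{eq:saddle}
L^-\le\sum_x\Tr(\sigma_x\bar E_x)\le L^+
\end{equation}
for all admissible $\sigma$, and
\begin{equation}\label{eq:norms}
\beta L^-\le\beta\sum_x\|\bar E_x\|\le\Omega.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:norms} follows from \eqref{eq:saddle}.

Suppose that $L^->1$. The minimax theorem provides a POVM satisfying \eqref{eq:saddle}, and this POVM is optimal for an encoding $\sigma^-$ that attains $L^-$. Each $\bar E_x$ is singular, since otherwise $(Z-\sigma_x^-)\bar E_x=0$ would force $\Tr Z=1$. Apply Lemma~\ref{lem:ball}(a) to every $x$, once with a top eigenvector of $\bar E_x$ and once with a null vector. The two resulting sums in \eqref{eq:saddle} differ by $\beta\sum_x\|\bar E_x\|$, which proves \eqref{eq:norms}.

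If $L^-=1$, take $\bar E_x=I/n$. It suffices to show that $L^+\ge1+\beta$. Choose a rank-one projector $\Pi$ with $\Tr(\rho_1\Pi)\ge\Tr(\rho_2\Pi)$. Mix $\rho_1$ and $\rho_2$ with states supported in the ranges of $\Pi$ and $I-\Pi$, respectively. The measurement $\{\Pi,I-\Pi\}$ then achieves at least $(1-\beta)+2\beta$.
\end{proof}

\begin{theorem}\label{tho:sqrt}
In both models, every encoding satisfies
\begin{equation}\label{eq:sqrt}
\Psi-L^+\le8\sqrt{\Omega\Psi}.
\end{equation}
Consequently, $\omega\le\widehat\omega\le\omega+10\sqrt\omega$.
\end{theorem}

\begin{proof}
\emph{Step 1: a random perturbation.}
Apply the minimax theorem to \eqref{eq:psi}, using for each $x$ the compact convex hull of the pairs $(h_x(\Pi),\Pi)$. We obtain finitely valued random projectors $\Pi_x$ with
\begin{equation}\label{eq:frac}
\sum_x\E\Pi_x\le I,\qquad\sum_x\E h_x(\Pi_x)=\Psi.
\end{equation}
Take them independent, and let $\sigma_x$ be the state that Lemma~\ref{lem:ball}(c) assigns to $\Pi_x$. Let $Z$ be the random optimizer in \eqref{eq:dual} for $\sigma$. Put $W_x=\Pi_x-\E\Pi_x$ and $W=\sum_xW_x$. Since $0\le\sigma_x\le Z$,
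\begin{equation}\label{eq:weak}
\sum_x\Tr(\sigma_x\Pi_x)\le L^++\Tr(ZW).
\end{equation}
Although $\E W=0$, the operators $Z$ and $W$ are correlated. We must show that this correlation is small.

\emph{Step 2: moments of $W$.}
We have $\|W_x\|\le1$ and $\E W_x^2\le\E\Pi_x$, so $\E W^2=\sum_x\E W_x^2\le I$. By independence,
\begin{align*}
\E W^4={}&\sum_x\E W_x^4+\sum_{x\ne x'}\E W_x^2\,\E W_{x'}^2\\
&+\sum_{x\ne x'}\E W_xW_{x'}^2W_x+\sum_{x\ne x'}\E(W_xW_{x'})^2.
\end{align*}
The first and third sums are at most $I$. The second is at most $(\E W^2)^2\le I$. The fourth is at most the third, because $A^2+A^{\dagger2}\le AA^\dagger+A^\dagger A$. Thus $\E W^4\le4I$.

The same bounds hold for $W'=W-W_x$. Condition on $\Pi_x$ and fix a unit vector $u$. The vectors $W_x^2u$, $W_xW'u$, $W'W_xu$, and $W'^2u$ have root-mean-square norms at most $1$, $1$, $1$, and $2$. Hence $\E[W^4\mid\Pi_x]\le25I$, and the operator \eqref{eq:major} satisfies
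\begin{equation}\label{eq:fourth}
\E\Tr(\widehat YW^4)\le25\Psi.
\end{equation}

\emph{Step 3: replacing $Z$ by a sum of independent terms.}
Let $\{E_x\}$ be a POVM, let $H$ be Hermitian, and let $0\le B_x\le B$. The Cauchy--Schwarz inequality gives
\begin{align}
\Big|\sum_x\Tr(B_xE_xH)\Big|^2
&\le\sum_x\Tr(B_xE_x)\sum_x\Tr(B_xHE_xH)\nonumber\\
&\le\Tr(BH^2)\sum_x\Tr(B_xE_x).\label{eq:cs}
\end{align}
First take $B_x=\sigma_x$, $B=\widehat Y$, $H=W^2$, and the optimal POVM for $\sigma$. Then $\Tr(ZW^2)\le(\Psi\Tr\widehat YW^4)^{1/2}$, so $\E\Tr(ZW^2)\le5\Psi$ by \eqref{eq:fourth}.

Next take $B_x=Z-\sigma_x$, $B=Z$, $H=W$, and the POVM of Lemma~\ref{lem:saddle}. By \eqref{eq:saddle}, $\sum_x\Tr(B_x\bar E_x)\le\Omega$. Therefore
\[
\E\Big|\Tr(ZW)-\sum_x\Tr(\sigma_x\bar E_xW)\Big|\le\sqrt{5\Omega\Psi}.
\]
By independence, the expectation of the last sum is
\[
\Gamma:=\sum_x\E\Tr\big((\sigma_x-\rho_x)\bar E_xW_x\big).
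\]
Substituting in \eqref{eq:weak}, we obtain
\begin{equation}\label{eq:main}
\E\sum_x\Tr(\sigma_x\Pi_x)\le L^++\sqrt{5\Omega\Psi}+|\Gamma|.
\end{equation}
Below we use $\Omega\le\sqrt{\Omega\Psi}$ and $\sum_x\Tr(\rho_x\E\Pi_x)\le L\le\Psi$.

\emph{Step 4: model T.}
By \eqref{eq:norms}, $|\Gamma|\le2\delta\sum_x\|\bar E_x\|\le2\Omega$. The left side of \eqref{eq:main} is at least $\Psi-\delta L$, and $\delta L\le\delta L^-+\delta\Omega\le2\Omega$. Since $\sqrt5+4<8$, \eqref{eq:sqrt} follows.

\emph{Step 5: model F.}
Here the left side of \eqref{eq:main} equals $\Psi$. Fix purifications $\psi_x$ of $\rho_x$. Each $\sigma_x$ has a purification $\psi_x+\xi_x$ with $\|\xi_x\|\le\sqrt2\,\delta$. Expanding in $\xi_x$ gives
\begin{align*}
|\Gamma|\le{}&\sqrt2\,\delta\sum_x\|\bar E_x\|\,\E\|W_x\psi_x\|\\
&+\sqrt2\,\delta\sum_x\|\bar E_x\psi_x\|+2\delta^2\sum_x\|\bar E_x\|.
\end{align*}
The third term is at most $2\Omega$. The first is at most $\sqrt{2\Omega\Psi}$, because $\delta^2\sum_x\|\bar E_x\|^2\le\Omega$ and $\sum_x\E\|W_x\psi_x\|^2\le L$.

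For the second term, write $\bar E_x\psi_x=p_x\psi_x+s_x\phi_x$, where $p_x,s_x\ge0$ and $\phi_x\perp\psi_x$ is a unit vector. Since $\sum_xp_x\le\Psi$ and $\delta^2\sum_xp_x\le\Omega$, we have $\delta\sum_xp_x\le\sqrt{\Omega\Psi}$. The vectors $\sqrt{1-\delta^2}\,\psi_x\pm\delta\phi_x$ purify admissible states. Comparing the two signs in \eqref{eq:saddle} gives
\[
4\delta\sqrt{1-\delta^2}\sum_xs_x\le\Omega,
\]
so $\delta\sum_xs_x\le\Omega/3$. Altogether, $|\Gamma|\le(2+\frac73\sqrt2)\sqrt{\Omega\Psi}$. Since $\sqrt5+2+\frac73\sqrt2<8$, \eqref{eq:sqrt} follows again.

Finally, the ratio $t=\Psi/L^+\ge1$ satisfies
\[
\ln t\le\sqrt t-1/\sqrt t\le8\sqrt{\Omega/L^+}\le8\sqrt{\omega\ln2}.
\]
Thus $\widehat\omega-\omega=\log t\le10\sqrt\omega$.
\end{proof}

\begin{corollary}\label{cor:comm}
In model T, if the ideal states commute, then $\widehat\omega\le2\omega$. The perturbed states need not commute.
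\end{corollary}

\begin{proof}
Work in a common eigenbasis and use \eqref{eq:frac}. Since $\Pr(\Pi_x\ne0)\le\Tr\E\Pi_x$, we can write $(\E\Pi_x)_{ii}=t_{xi}+t'_{xi}$ with nonnegative terms and $\sum_it_{xi}=\Pr(\Pi_x\ne0)$. Hence $\Psi$ is at most the maximum of
\[
\sum_{x,i}\big[(\rho_x)_{ii}(t_{xi}+t'_{xi})+\delta t_{xi}\big]
\]
subject to $t,t'\ge0$, $\sum_it_{xi}\le1$, and $\sum_x(t_{xi}+t'_{xi})\le1$. This is a bipartite matching program, so it has an integral optimum. That optimum defines mutually orthogonal projectors $\Pi'_x$ with $\sum_xh_x(\Pi'_x)\ge\Psi$. Lemma~\ref{lem:ball}(c) now gives $\Psi\le L^++\delta L\le(1+\delta)L^+$, and \eqref{eq:norms} gives $\log(1+\delta)\le\omega$.
\end{proof}

\subsection{Optimality of the Square Root}

For general encodings, the loss in Theorem~\ref{tho:sqrt} cannot be avoided by choosing a different efficient certificate, unless $\mathrm{P}=\mathrm{NP}$.

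\begin{theorem}\label{tho:hard}
Fix either model and $\varepsilon\in(0,1)$. There are $c_0,C_0>0$ such that the following holds for every sufficiently large fixed integer $k$. Let $\delta=k^{-3}$ in model T and $\delta=k^{-2}$ in model F. For encodings given by rational matrices, it is NP-hard to distinguish between
\[
\text{(yes) }\ L^+-L\ge c_0L/k,\qquad\text{(no) }\ \Omega\le C_0L/k^2.
\]
In model T, one may additionally require $L^+-L\ge(1-\varepsilon)\delta m$ in the yes case and $\Omega\le\varepsilon\delta m$ in the no case.
\end{theorem}

We first restate Label Cover as a problem about linear equations. A \emph{system} has unknown vectors $z_v\in\mathbb{R}_{\ge0}^R$, $v\in V$, and equations $z_u(J)=z_v(J')$. Here $u\ne v$, $J,J'\subseteq[R]$, and $z_u(J)=\sum_{i\in J}z_u(i)$. Let $\res(z)$ be the sum of the absolute violations of the equations. In this subsection, constants in $O(\cdot)$ depend only on the parameter $\eta$ below.

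\begin{lemma}\label{lem:lc}
For each $\eta\in(0,1)$ there are $R$ and $\Delta$ such that, among systems in which every $v$ occurs in at most $\Delta$ equations, it is NP-hard to distinguish the following cases.

(yes) Some solution consists of standard basis vectors.

(no) Every $z\ge0$ satisfies
\begin{equation}\label{eq:sound}
\sum_v\|z_v\|_2\le\eta\sum_v\|z_v\|_1+O(\res z).
\end{equation}
\end{lemma}

\begin{proof}
We use the following form of the PCP and parallel repetition theorems~\cite{raz,feige}. An instance is a biregular bipartite graph on $V$, with a map $\pi_e:[R]\to[R]$ on each edge $e=(u,v)$. The degrees and $R$ depend only on $\eta$. A labeling $i(\cdot)$ satisfies $e$ if $\pi_e(i(u))=i(v)$. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\eta^2$ of the edges.

Impose $z_u(\pi_e^{-1}(j))=z_v(\{j\})$ for all $e$ and $j$. Also impose $z_u([R])=z_v([R])$ along the edges of a bounded-degree graph on $V$ with constant edge expansion. Such graphs can be constructed in polynomial time for every size~\cite{dinur}. The yes case is immediate.

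In the no case, scale $z\ne0$ so that the numbers $t_v=\|z_v\|_1$ have mean one, and write $z_v=t_vp_v$ with probability vectors $p_v$. Edge expansion, applied to the level sets of $t$, gives
\[
\sum_v\|z_v-p_v\|_1=\sum_v|t_v-1|=O(\res z).
\]
Let $q_e$ be the image of $p_u$ under $\pi_e$, and let $r_e=\|q_e-p_v\|_1$. Then $\sum_er_e=O(\res z)$ and $\|q_e\|_2\ge\|p_u\|_2$. Labels drawn independently from the $p_v$ satisfy $e$ with probability
\[
\langle q_e,p_v\rangle\ge\max\{\|p_u\|_2^2,\|p_v\|_2^2\}-r_e.
\]
By biregularity, the mean of $\|p_v\|_2^2$ over $V$ is at most $\eta^2+O(\res z)/|V|$. Hence $\sum_v\|p_v\|_2\le\eta|V|+O(\res z)$, which implies \eqref{eq:sound}.
\end{proof}

We now prove Theorem~\ref{tho:hard}. The encoding will force every nearly optimal measurement to describe an approximate solution $z$. Perturbing the states gains an amount proportional to $\sum_v\|z_v\|_2$, while the ideal states impose a small loss proportional to $\sum_v\|z_v\|_1$.

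\begin{proof}
Fix a rational $\eta\in(0,\varepsilon/7]$, a system from Lemma~\ref{lem:lc}, and a prime $N\ge R\Delta/\eta$ depending only on $\eta$. In particular, $N>2R$. Replace the system by $k^2$ disjoint copies. This preserves both cases and their constants.

\emph{Step 1: points and cells.}
The \emph{points} are the triples $(v,a,a')$ with $a,a'\in\mathbb{Z}_N$ and $a'-a\in\{\pm1,\dots,\pm R\}$, together with one point for each equation. Their number $D$ is a multiple of $k^2$, and $2RN|V|\le D=O(|V|)$.

Each $v$ has $2N$ \emph{cells} $c=(v,\pm,a)$. A cell consists of $R$ disjoint sets, initially
\begin{align*}
S_{(v,+,a),i}&=\{(v,a,a+i),\,(v,a,a-i)\},\\
S_{(v,-,a),i}&=\{(v,a+i,a),\,(v,a-i,a)\}.
\end{align*}
Consider an equation $z_u(J)=z_v(J')$. For each $i\in J$, choose a positive cell $c$ of $u$ and add the point of the equation to $S_{c,i}$. For each $i\in J'$, do the same with a negative cell of $v$. Choose no cell twice in the entire construction. This is possible because each vertex needs at most $R\Delta\le\eta N$ cells.

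Each point lies in at most $2R$ cells, and two distinct cells share at most one point. Indeed, oppositely signed cells of one vertex share at most one triple and no equation point. Any other two cells share no triple.

\emph{Step 2: the encoding.}
On a two-point set $S$, let $f_{S,1},f_{S,2}\in\mathbb{C}^D$ be the unit vectors along $(1,1)$ and $(1,-1)$. On a three-point set, let $f_{S,1},f_{S,2},f_{S,3}$ be the unit vectors along $(1,1,1)$, $(1,-1,0)$, and $(1,1,-2)$. Each cell has two \emph{ordinary} symbols $x=(c,r)$, $r=1,2$, with projectors
\[
\tilde P_{c,r}=\sum_{i=1}^R\proj{f_{S_{c,i},r}}.
\]
A cell containing a three-point set $S$ also has an \emph{extra} symbol, with projector $\proj{f_{S,3}}$. The projectors of a cell are mutually orthogonal. Let $\mathcal{C}$ be the set of ordinary and extra symbols. Each vertex has $4N$ ordinary symbols and at most $\eta N$ extra ones.

The Hilbert space is $\mathbb{C}^2\otimes\mathbb{C}^D$, so $d=2D$. For $x\in\mathcal{C}$, put $P_x=\proj{\pm}\otimes\tilde P_x$, using the sign of its cell and $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$. Let $y=k^{-2}$, and define $\gamma$ by
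\[
\gamma y=\delta\ \text{ (model T)},\qquad\gamma y=2\delta\sqrt y+\delta^2\ \text{ (model F)}.
\]
Then $1/k\le\gamma\le3/k$ and $\delta\le y$. With $\kappa=2\eta\gamma$, set
\[
\rho_x=(1-\kappa)yP_x+y_x(I-P_x),\qquad x\in\mathcal{C},
\]
where $y_x$ normalizes the trace. For large $k$ we have $0\le y_x\le y/2$, since $P_x$ has rank at most $R$ and $d\ge4k^2$.

Finally, partition the points into blocks of size $k^2$. For each block $K$ and each $j\in\{0,1\}$, add a \emph{base} symbol with $P_x=\proj{j}\otimes I_K$ and $\rho_x=yP_x$, where $I_K$ is the coordinate projector. All matrices are rational, and the construction takes polynomial time. There are $yd$ orthogonal base states, and every state is at most $yI$. Thus $L=yd$.

\emph{Step 3: the yes case.}
Let $i(v)$ be the position of the nonzero entry of $z_v$. In every cell $c$ of $v$, select the set $S=S_{c,i(v)}$. Give the ordinary symbols the effects $\proj{\pm}\otimes\proj{f_{S,r}}$. Give an extra symbol the effect $P_x$ if its set is selected, and zero otherwise. The effects of the cell then sum to $\proj{\pm}\otimes I_S$.

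Since the equations hold, each point lies either in no selected set or in exactly one selected set of each sign. The effects therefore sum to the identity on $\mathbb{C}^2$ tensored with a coordinate projector. Split its complement among the base symbols according to their supports. This completes a projective measurement.

Each base symbol contributes $y\Tr E_x$ to \eqref{eq:dual}. Each nonzero effect in $\mathcal{C}$ has rank one and contributes $(1-\kappa)y$. By Lemma~\ref{lem:ball}(c), an admissible perturbation raises this to at least
\[
(1-y)(1-\kappa)(1+\gamma)y\ge y+(1-6\eta)\gamma y.
\]
In model F we used $g(p)\ge(1-y)(\sqrt p+\delta)^2$ for $p\le y$. The displayed inequality holds once $\gamma\le1$ and $y\le\eta\gamma$. Consequently,
\[
L^+-L\ge(1-6\eta)\gamma y\cdot4N|V|.
\]
This is at least $c_0L/k$, because $d=O(|V|)$. For large $k$ we also have $n\le(1+\eta)4N|V|$. In model T, the increase is therefore at least $(1-7\eta)\delta m$.

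\emph{Step 4: measurements describe approximate solutions.}
Assume the no case, and let $\{E_x\}$ be any POVM. Put
\[
A_x=P_xE_xP_x,\qquad\ell=\sum_x\Tr\big((I-P_x)E_x\big).
\]
Writing $E_x-A_x=(I-P_x)E_x+P_xE_x(I-P_x)$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:gentle}
\sum_x\|E_x-A_x\|_1\le2\sqrt{d\ell}.
\end{equation}
We claim that
\begin{equation}\label{eq:rigid}
\sum_{x\in\mathcal{C}}\|A_x\|_2\le2\eta\sum_{x\in\mathcal{C}}\Tr A_x+O(\sqrt{d\ell}).
\end{equation}

For $x\in\mathcal{C}$, write $A_x=\proj{\pm}\otimes\tilde A_x$. Let $G_c$ be the sum of the $\tilde A_x$ in cell $c$, and let $M=\sum_c\pm G_c$, with the signs of the cells. The $(0,1)$ block of $\sum_xA_x-I$ is $M/2$, since the base symbols do not contribute to it. Thus $\|M\|_1\le4\sqrt{d\ell}$. The matrix $M$ has $O(1)$ nonzero entries in each row and column, so the matrix of their phases has operator norm $O(1)$. Pairing that matrix with $M$ gives
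\[
\Lambda:=\sum_{q,q'}|M_{qq'}|=O(\sqrt{d\ell}).
\]
Let $\Lambda_c$ be the sum of the absolute values of the off-diagonal entries of $G_c$. Two cells share at most one point, so these entries cannot cancel in $M$. Hence $\sum_c\Lambda_c\le\Lambda$.

The operator $G_c$ commutes with $\tilde P_{c,1}$, which averages over each set of the cell. For $q,q'$ in the same set, the $(q,q')$ entry of this commutation relation gives $(G_c)_{qq}-(G_c)_{q'q'}=O(\Lambda_c)$. Let $z_c(i)\ge0$ be any diagonal entry of $G_c$ on $S_{c,i}$. Then, in any matrix norm on the cell,
\[
G_c=\sum_iz_c(i)\,I_{S_{c,i}}+O(\Lambda_c).
\]
The diagonal entries of $M$ at the triples now show that
\[
\sum_{v,a,i,\pm}\big|z_{(v,+,a)}(i)-z_{(v,-,a\pm i)}(i)\big|=O(\Lambda).
\]
For fixed $v$ and $i$, these pairs connect all $2N$ cells of $v$, because $2i$ generates $\mathbb{Z}_N$. Set $z_v:=z_{(v,+,0)}$. Replacing every $z_c$ by the vector of its vertex therefore causes a total error $O(\Lambda)$. The diagonal entries of $M$ at the equation points then give $\res z=O(\Lambda)$.

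We have $\tilde A_x=\tilde P_xG_c\tilde P_x$. Up to a total trace-norm error $O(\Lambda)$, this operator has eigenvalues $z_v(1),\dots,z_v(R)$ for an ordinary symbol of $v$, and just one of these for an extra symbol. By \eqref{eq:sound},
\begin{align*}
\sum_{x\in\mathcal{C}}\|A_x\|_2&\le4N\sum_v\|z_v\|_2+\eta N\sum_v\|z_v\|_1+O(\Lambda)\\
&\le5\eta N\sum_v\|z_v\|_1+O(\Lambda).
\end{align*}
Also, $\sum_{x\in\mathcal{C}}\Tr A_x\ge4N\sum_v\|z_v\|_1-O(\Lambda)$. This proves \eqref{eq:rigid}.

\emph{Step 5: the no case.}
The definition of the states gives
\[
\sum_x\Tr(\rho_xE_x)\le L-\frac{y\ell}{2}-\kappa y\sum_{x\in\mathcal{C}}\Tr A_x.
\]
An admissible perturbation adds at most $\delta$ for each of the $L$ base symbols. For $x\in\mathcal{C}$, it adds at most $\gamma y\|E_x\|_2$. This is immediate in model T. In model F, purify $\sigma_x$ by $a\psi_x+\xi$, where $0\le a\le1$, $\xi\perp\psi_x$, and $\|\xi\|\le\delta$. The increase is at most $2\delta\|E_x\psi_x\|+\delta^2\|E_x\|$, and $\rho_x\le yI$ implies $\|E_x\psi_x\|\le\sqrt y\|E_x\|_2$.

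Now apply \eqref{eq:gentle} and \eqref{eq:rigid}. Since $\kappa=2\eta\gamma$, the terms containing $\Tr A_x$ cancel, leaving
\begin{align*}
\sum_x\Tr(\sigma_xE_x)&\le L+\delta L-\frac{y\ell}{2}+O(\gamma y\sqrt{d\ell})\\
&\le L+\delta L+O(\gamma^2L).
\end{align*}
Measuring the base projectors shows that $L^-\ge(1-\delta)L$. Hence $\Omega=O(L/k^2)$. In model T, $L/k^2=\delta d/k$ and $d=O(m)$, so $\Omega\le\varepsilon\delta m$ for large $k$.
\end{proof}

\begin{corollary}
Assume $\mathrm{P}\ne\mathrm{NP}$, and let $f(t)=o(\sqrt t)$ as $t\to0$. In neither model is there a polynomial-time algorithm that, for every encoding and tolerance, returns a number in $[\omega,f(\omega)]$.
\end{corollary}

\begin{proof}
In Theorem~\ref{tho:hard}, the yes instances have $\omega\ge\log(1+c_0/k)$. The no instances have $\omega=O(k^{-2})$, so the output on them would be $o(1/k)$. For a large fixed $k$, the algorithm would separate the two cases.
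\end{proof}

\section{Conclusion}
\label{sec:conc}

Under trace-distance or fidelity errors on a fixed finite-dimensional space, an encoding whose leakage varies by a small amount $\omega$ can be efficiently certified to vary by $O(\sqrt\omega)$, with no dependence on the dimension or the alphabet. This rate is optimal unless $\mathrm{P}=\mathrm{NP}$. For trace distance it improves to $2\omega$ when the ideal states commute, so in that model the obstruction comes from noncommutativity. We have not optimized the constant in Theorem~\ref{tho:sqrt}. The relative-entropy perturbations of~\cite{zhao} are not covered, and it would be interesting to know whether they obey the same law.

\end{document}
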